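# On the Quality of Local Minima in Constant Modulus Probing Signal Design for MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant modulus probing signals for a MIMO radar are commonly designed by locally minimizing a weighted sum of beam pattern error and correlation sidelobe energy. Wang, Wang, Liu and Luo proved that, for a simplified objective consisting of one squared term, every local minimum is a 1/2-approximation relative to the range of the objective. In this paper, we analyze their complete objective, with the pattern scaling factor optimized out. For a uniform linear array of $M$ antennas, signal length $L$, $K$ target directions and any nonnegative desired pattern, we prove that every local minimum has approximation ratio at most $3/(2M)+(148+56K)/(LM)$. The bound holds for all angle sets, weights and maximum delays. We also construct instances showing that the leading constant $3/2$ cannot be reduced in this generality. For the one-term objective, we determine the best possible form of the original bound.

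**Index Terms**

MIMO radar, Constant modulus probing signal, Beam pattern, Local minimum, Approximation ratio.

## I. INTRODUCTION

A collocated multiple-input multiple-output (MIMO) radar shapes its beam pattern by sending a different signal from each antenna. These signals should have constant modulus, to suit the power amplifiers, and low correlation sidelobes in the target directions. The resulting design problem is nonconvex and is usually treated by local methods. It is therefore important to know how poor a local minimum can be.

Earlier work falls into two groups. The first develops models and algorithms. In [1], Stoica, Li and Xie optimized the signal covariance matrix, and in [2], Li, Stoica and Zheng synthesized constant modulus signals by a cyclic method. In [3], Wang, Wang, Liu and Luo applied a quasi-Newton method directly to the signal phases. Later algorithms include the consensus-ADMM method of [4] and, for phased arrays, the method of [5], which is proved to converge to a critical point.

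The second group bounds the approximation ratio

$$\rho=\frac{f(\hat{\boldsymbol\phi})-f_{\min}}{f_{\max}-f_{\min}}\tag{1}$$

of a local minimizer $\hat{\boldsymbol\phi}$ of an objective $f$. Smaller ratios are better. In [6], Kisialiou, Luo and Luo obtained $\rho\le1/2$ for quadratic objectives. The Lemma of [3] extends this to a single square $\frac12(\mathbf x^H\mathbf A\mathbf x-c)^2$. The design objective of [3] is a sum of many such squares and is not covered by that proof. In [7, Thm. 3], Wang and Wang give the ratio $1/2$ for a correlation objective with no beam pattern term. We know of no smaller ratio for these design problems.

Here we prove that the complete objective of [3], with its scaling factor optimized out and a nonnegative desired pattern, satisfies

$$\rho\le\frac{3}{2M}+\frac{148+56K}{LM}.\tag{2}$$

This is below $1/2$ whenever $M>3+(296+112K)/L$, and it is $O(1/M)$ whenever $K\le L$. Section II proves (2), sharpens the Lemma of [3], and lowers the ratio of [7] to $2/(L-d)$ for delays up to $d<L-4$. Section III shows that the constant $3/2$ is optimal, and Section IV evaluates the bounds.

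## II. PROBLEM FORMULATION AND ANALYSIS

### A. System parameters

Consider a uniform linear array with half-wavelength spacing, and let $M,L\ge2$. The probing signal $\mathbf X$ has entries $x_{nm}=e^{j\phi_{nm}}$, where $1\le n\le L$ and $0\le m<M$. We identify a direction $\theta\in(-90^\circ,90^\circ]$ with the point $\omega=\pi\sin\theta$ of the circle $\mathbb R/2\pi\mathbb Z$. Unless another measure is shown, integrals use Lebesgue measure on this circle, normalized to total mass one.

For a row $\mathbf x$, put $c_{\mathbf x}(\omega)=\sum_mx_me^{jm\omega}$, and write $c_n$ for the polynomial of row $n$ of $\mathbf X$. The beam pattern and the correlation at delay $\ell$ are

$$P(\omega)=\sum_{n=1}^L|c_n(\omega)|^2,\qquad P_{\rm c}(\ell,\omega,\omega')=\sum_{n=1}^{L-\ell}c_n(\omega)^*c_{n+\ell}(\omega').\tag{3}$$

We use $\chi_k(\omega)=e^{jk\omega}$ and the kernels

$$D=\sum_{m=0}^{M-1}\chi_m,\qquad \Phi=|D|^2=\sum_{|k|<M}(M-|k|)\chi_k .$$

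Thus $\Phi(\tau)=\sin^2(M\tau/2)/\sin^2(\tau/2)\le\pi^2/\tau^2$ for $0<|\tau|\le\pi$, and

$$\sum_{|k|<M}(M-|k|)^2=\sigma M^2,\qquad \sigma=\frac{2M^2+1}{3M}.\tag{4}$$

The row $x_m=e^{-jmt}$ is said to be *steered to* $t$. Its pattern is $\Phi_t(\omega)=\Phi(\omega-t)$. Let $\mathbf X_t$ be the signal whose rows are all steered to $t$.

### B. Model formulation

An *instance* consists of a finite angle set $\Theta$, targets $\hat\Theta=\{\omega_1,\dots,\omega_K\}\subseteq\Theta$ with $K\ge1$, a nonzero desired pattern $p:\Theta\to[0,\infty)$, a maximum delay $1\le d<L$, and three positive weights. The model of [3] minimizes

$$f(\alpha,\boldsymbol\phi)=w_{\rm b}^2\sum_{\omega\in\Theta}|\alpha p(\omega)-P(\omega)|^2+w_{\rm ac}^2e_{\rm ac}+w_{\rm cc}^2e_{\rm cc},\tag{5}$$

where

$$e_{\rm ac}=\sum_{\ell=1}^d\sum_{k=1}^K|P_{\rm c}(\ell,\omega_k,\omega_k)|^2,\qquad e_{\rm cc}=\sum_{\ell=0}^d\sum_{i\ne k}|P_{\rm c}(\ell,\omega_i,\omega_k)|^2 .$$

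Since $f$ is unbounded in $\alpha$, we eliminate $\alpha$ before forming (1). Norms and inner products of functions of $\omega$ are those of $\mathbb C^\Theta$. Rescale $p$ so that $\|p\|=1$, and let $\Pi h=h-\langle h,p\rangle p$. Then

$$F(\boldsymbol\phi)=\min_\alpha f(\alpha,\boldsymbol\phi)=w_{\rm b}^2\|\Pi P\|^2+w_{\rm ac}^2e_{\rm ac}+w_{\rm cc}^2e_{\rm cc}.\tag{6}$$

The optimal $\alpha=\langle P,p\rangle$ is continuous in $\boldsymbol\phi$, so the local minimizers of $f$ and $F$ correspond. For an instance, $\rho$ denotes (1) computed for $F$. We set $\rho=0$ for a constant objective.

### C. Analysis of local minima

We first settle the one-term model of [3]. The result shows that, without further structure, no universal constant below $1/2$ is possible.

*Proposition 1:* Let $f=\frac12(g(\mathbf x)-c)^2$, where $g(\mathbf x)=\mathbf x^H\mathbf A\mathbf x$, $\mathbf A$ is Hermitian, $c$ is real and all $|x_i|=1$. Every local minimizer $\hat{\mathbf x}$ satisfies $2\sqrt{f(\hat{\mathbf x})}\le\sqrt{f_{\min}}+\sqrt{f_{\max}}$. Hence, for nonconstant $f$,

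$$\rho\le\frac{1+3\kappa}{4(1+\kappa)},\qquad\kappa=\sqrt{f_{\min}/f_{\max}}.\tag{7}$$

For every limiting value $\kappa\in[0,1)$, there is a sequence of examples approaching equality.

*Proof:* The case $g(\hat{\mathbf x})=c$ is trivial. After changing signs and absorbing phases into $\mathbf A$, we may assume that $\hat{\mathbf x}=\mathbf 1$ and $g(\mathbf 1)>c$. Then $\mathbf 1$ locally minimizes $g$.

The first order condition says that $\mathbf A\mathbf 1$ is real. With $\mathbf W=\mathbf A-\mathrm{Diag}(\mathbf A\mathbf 1)$ we have $\mathbf W\mathbf 1=0$ and $g(\mathbf x)-g(\mathbf 1)=\mathbf x^H\mathbf W\mathbf x$. The second order condition gives $\mathrm{Re}\,\mathbf W\succeq0$. This yields the inequality $g(\mathbf x)+g(\mathbf x^*)\ge2g(\mathbf 1)$ of [6]. Subtracting $2c$ and taking $\mathbf x$ to be a global minimizer of $f$ proves the first claim. Squaring gives (7).

For sharpness, take

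$$g=\sum_{i\in\mathbb Z_3}\big[\sin(\phi_{i+1}-\phi_i)+\epsilon(1-\cos(\phi_{i+1}-\phi_i))\big].$$

For $\epsilon>0$, the origin is a local minimizer with value $0$. As $\epsilon\to0$, the range of $g$ tends to an interval $[-a,a]$ with $a>0$. Choose $c=-a(1+\kappa)/(1-\kappa)$. ∎

For sums of squares we use the Laplacian $\Delta$ in the phases. Comparing a local minimum with an average through a Laplacian goes back to Grover [8] in combinatorial optimization.

*Lemma 1:* Let $\mathbf q(\boldsymbol\phi)$ be a vector of forms $\mathbf z^H\mathbf A_s\mathbf z$, where $z_a=e^{j\phi_a}$ and the $\mathbf A_s$ are complex matrices. Let $\mathbf q_0=(\mathrm{tr}\,\mathbf A_s)_s$ and $G=\sum_a\|\partial\mathbf q/\partial\phi_a\|^2$. At every local minimizer of $\|\mathbf q\|^2$,

$$\|\mathbf q\|^2+\|\mathbf q-\mathbf q_0\|^2\le\|\mathbf q_0\|^2+G.\tag{8}$$

*Proof:* For $a\ne b$ we have $\Delta(z_a^*z_b)=-2z_a^*z_b$, so $\Delta\mathbf q=-2(\mathbf q-\mathbf q_0)$. Therefore

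$$0\le\Delta\|\mathbf q\|^2=2G-4\,\mathrm{Re}\langle\mathbf q-\mathbf q_0,\mathbf q\rangle,$$

which rearranges to (8). ∎

Write $F=\|\mathbf q\|^2$, where $\mathbf q$ lists the weighted residuals in (6), and split $G=G_{\rm b}+G_{\rm ac}+G_{\rm cc}$ accordingly. The next three lemmas compare the right side of (8) with $F_{\max}$.

*Lemma 2:* $\|\mathbf q_0\|^2\le F_{\max}/\sigma$.

*Proof:* The vector $\mathbf q_0$ is the mean of $\mathbf q$ over independent uniform phases. Correlations at nonzero delays have mean zero, so

$$\|\mathbf q_0\|^2=w_{\rm b}^2L^2M^2\|\Pi\chi_0\|^2+w_{\rm cc}^2L^2\sum_{i\ne k}\Phi(\omega_i-\omega_k).$$

Averaging $F$ over the signals $\mathbf X_t$ gives

$$F_{\max}\ge w_{\rm b}^2L^2\int\|\Pi\Phi_t\|^2dt+w_{\rm cc}^2L^2\sum_{i\ne k}\int\Phi_t(\omega_i)\Phi_t(\omega_k)\,dt .$$

We compare these expressions term by term. Since $p\ge0$, we have $|\langle\chi_k,p\rangle|\le\langle\chi_0,p\rangle$, and hence $\|\Pi\chi_k\|\ge\|\Pi\chi_0\|$. By Parseval's identity and (4),

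$$\int\|\Pi\Phi_t\|^2dt=\sum_{|k|<M}(M-|k|)^2\|\Pi\chi_k\|^2\ge\sigma M^2\|\Pi\chi_0\|^2 .$$

For a pair of targets at circular distance $2y\in(0,\pi]$, Parseval's identity for $D(t)D(t+2y)^*$ shows that the corresponding integral equals $\Sigma/\sin^2y$, where

$$\Sigma=\sum_{|k|<M}\sin^2((M-|k|)y)=M-\tfrac12\sin(2My)\cot y .$$

It remains to prove $\Sigma\ge\sigma\sin^2(My)$. If $My\le\pi$, concavity gives $\sin(ny)\ge(n/M)\sin(My)\ge0$ for $0\le n\le M$, and (4) applies. If $My>\pi$, then $\cot y\le M/\pi$, so $\Sigma\ge(1-\frac1{2\pi})M\ge\frac34M\ge\sigma$. ∎

The next estimate resembles a large sieve inequality (cf. [9]). The additional difficulty is that $\Pi$ may remove almost all of a steered pattern.

*Lemma 3:* For every signal, $G_{\rm b}\le148F_{\max}/(LM)$.

*Proof:* Let $B=\max_t\|\Pi\Phi_t\|$, so that $F_{\max}\ge w_{\rm b}^2L^2B^2$. Fix a row $n$ and put $h_m=\chi_{-m}c_n$. Then $\partial P/\partial\phi_{nm}=2\,\mathrm{Im}(x_{nm}^*h_m)$. Since $\Pi$ is real, it suffices to prove

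$$\sum_{m=0}^{M-1}\|\Pi h_m\|^2\le37B^2/M.\tag{9}$$

Define

$$\beta(t)=\langle\Phi_t,p\rangle,\qquad r(\omega,t)=\Phi_t(\omega)-\beta(t)p(\omega).$$

Thus $\|r(\cdot,t)\|\le B$ for every $t$. Let $t_*$ maximize $\beta$, and put $s=\Phi_{t_*}/M^2\in[0,1]$ and $\gamma=1+\sqrt3$.

*Step 1.* We claim that every constant modulus row $\mathbf y$ satisfies

$$\|(1-s)c_{\mathbf y}\|\le\gamma B/M.\tag{10}$$

Since $p\ge0$ and $\beta(\omega)\le\beta(t_*)$,

$$0\le M^2(1-s(\omega))\le r(\omega,\omega)-r(\omega,t_*).$$

The function $t\mapsto c_{\mathbf y}(t)r(\omega,t)$ has fewer than $3M$ nonzero Fourier coefficients. By the Cauchy–Schwarz inequality,

$$|c_{\mathbf y}(\omega)r(\omega,\omega)|^2\le3M\int|c_{\mathbf y}(t)|^2r(\omega,t)^2dt .$$

The sum of the right side over $\omega\in\Theta$ is at most $3M^2B^2$. Also $\|c_{\mathbf y}\,r(\cdot,t_*)\|\le MB$. The triangle inequality now gives (10).

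*Step 2.* We claim that

$$\|s\sqrt{1-s}\|^2\le(3+\gamma^2/3)B^2/M^4.\tag{11}$$

Put $\tau=\omega-t_*\in[-\pi,\pi]$. In the main lobe $|\tau|<2\pi/M$, let $u=-\log s$, viewed as a function of $\tau$. Factoring $D$ over its zeros gives

$$u''(\tau)=\frac12\sum_{k=1}^{M-1}\csc^2\Big(\frac\tau2-\frac{\pi k}M\Big).$$

This function is even and convex, so $u''\ge u''(0)=(M^2-1)/6$. As $u(0)=u'(0)=0$, integration gives $(u')^2\ge(M^2-1)u/3$. Since $u\ge1-s$, we obtain

$$s^2(1-s)\le3(s')^2/(M^2-1)$$

in the main lobe.

Now $\beta'(t_*)=0$, so $M^2s'=-\partial_tr(\cdot,t_*)$. Bernstein's inequality states that $\max|Q'|\le N\max|Q|$ for a trigonometric polynomial $Q$ of degree at most $N$. Applied to $\langle r(\cdot,t),v\rangle$ for unit vectors $v$, it gives $M^2\|s'\|\le(M-1)B$. The points of $\Theta$ in the main lobe therefore contribute at most $3B^2/M^4$ to (11).

Outside the main lobe, $s\le(M\sin(\pi/M))^{-2}\le1/4$, so $s^2(1-s)\le s(1-s)^2/3$. By (10), with $\mathbf y$ steered to $t_*$, these points contribute at most $\gamma^2B^2/(3M^4)$. This proves (11).

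*Step 3.* The vector $(h_m(\omega))_m$ is $M$ times the orthogonal projection of row $n$ onto $(e^{-jm\omega})_m$. The projections for $\omega$ and $t_*$ have rank one, and the squared cosine of the angle between their ranges is $s(\omega)$. Their difference thus has operator norm $\sqrt{1-s(\omega)}$, and

$$\sum_m|h_m(\omega)-h_m(t_*)|^2\le M^3(1-s(\omega)).\tag{12}$$

Decompose

$$h_m=(1-s)h_m+s\,(h_m-h_m(t_*))+h_m(t_*)\,s .$$

Use (10) for the first term, and (11) and (12) for the second. For the third, use $|h_m(t_*)|\le M$ and $\|\Pi s\|\le B/M^2$. Then

$$\Big(\sum_m\|\Pi h_m\|^2\Big)^{1/2}\le\Big(\gamma+\sqrt{3+\gamma^2/3}+1\Big)\frac B{\sqrt M}.$$

The constant is less than $6.08<\sqrt{37}$, which proves (9). ∎

*Lemma 4:* For every signal, $G_{\rm ac}+G_{\rm cc}\le56KF_{\max}/(LM)$.

*Proof:* Differentiating the two factors in (3) separately gives

$$\|\nabla P_{\rm c}(\ell,\omega,\omega')\|^2\le2M\sum_{n=1}^{L-\ell}\big(|c_n(\omega)|^2+|c_{n+\ell}(\omega')|^2\big).\tag{13}$$

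For $a\in\{0,1\}$, the quotient $R_a=\sum_{\ell=a}^d(L-\ell)\big/\sum_{\ell=a}^d(L-\ell)^2$ increases with $d$. Taking $d=L-1$ gives $R_1\le3/(2L-1)\le2/L$ and $R_0\le3/(2L)$.

By (13), $G_{\rm ac}\le4w_{\rm ac}^2KM^3\sum_{\ell=1}^d(L-\ell)$. The signal $\mathbf X_{\omega_1}$ shows that $F_{\max}\ge w_{\rm ac}^2M^4\sum_{\ell=1}^d(L-\ell)^2$. Hence $G_{\rm ac}\le8KF_{\max}/(LM)$.

For the cross terms, assume $K\ge2$. Taking maxima over constant modulus rows, define

$$\Lambda=\max_{\mathbf x}\sum_k|c_{\mathbf x}(\omega_k)|^2,\qquad V=\max_{\mathbf x}\sum_{i\ne k}|c_{\mathbf x}(\omega_i)c_{\mathbf x}(\omega_k)|^2 .$$

Inequality (13) and a signal with identical rows give, respectively,

$$G_{\rm cc}\le4w_{\rm cc}^2M(K-1)\Lambda\sum_{\ell=0}^d(L-\ell),\qquad F_{\max}\ge w_{\rm cc}^2V\sum_{\ell=0}^d(L-\ell)^2.\tag{14}$$

The function defining $V$ is subharmonic in each entry, so it is at most $V$ whenever all $|x_m|\le1$. Let $\mathbf x$ attain $\Lambda$, and choose $i$ with $\sum_{k\ne i}|c_{\mathbf x}(\omega_k)|^2\ge(K-1)\Lambda/K$. Let $\mathbf y$ be steered to $\omega_i$, and consider the row $(\mathbf y+\zeta\mathbf x)/2$ with $\zeta$ uniform on the unit circle.

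The product of its responses at $\omega_i$ and $\omega_k$ has the form $(M+\zeta a)(b+\zeta g)/4$, where $g=c_{\mathbf x}(\omega_k)$. Sixteen times its mean squared modulus is

$$|Mb|^2+|ag|^2+|Mg+ab|^2\ge2|Mg||ab|+(|Mg|-|ab|)^2\ge M^2|g|^2 .$$

Summing over the ordered pairs that contain $i$ gives $V\ge M^2(K-1)\Lambda/(8K)$. By (14), $G_{\rm cc}\le32KR_0F_{\max}/M\le48KF_{\max}/(LM)$. ∎

*Theorem 1:* For every instance and every local minimizer $\hat{\boldsymbol\phi}$ of $F$,

$$\rho\le\frac{F(\hat{\boldsymbol\phi})}{F_{\max}}\le\frac3{2M}+\frac{148+56K}{LM}.$$

*Proof:* The first inequality follows from $0\le F_{\min}\le F(\hat{\boldsymbol\phi})\le F_{\max}$. The second follows from Lemmas 1–4 and $1/\sigma<3/(2M)$. ∎

Lemma 1 also applies to the model of [7]. Let $\mathbf S_\ell$ be the $L\times L$ shift matrix for delay $\ell$, and let $\delta_\ell$ equal $1$ for $\ell=0$ and $0$ otherwise.

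*Corollary 1:* For $d<L$ and nonempty $\mathcal T\subseteq\{0,\dots,d\}$, every local minimizer of $\sum_{\ell\in\mathcal T}\|\mathbf X^H\mathbf S_\ell\mathbf X-L\delta_\ell\mathbf I\|_F^2$ has $\rho\le2/(L-d)$.

*Proof:* Discard the diagonal residuals at delay zero, which vanish identically. The others have mean zero, so (8) gives $2\|\mathbf q\|^2\le G$. A residual at delay $\ell$ contributes at most $4(L-\ell)$ to $G$. It contributes $(L-\ell)^2\ge(L-d)(L-\ell)$ to the objective at the all-ones signal. ∎

## III. CONSTRUCTING POOR LOCAL MINIMA

Let $\rho^*(M,L,K,d)$ be the supremum of $\rho$ over all instances with these parameters and all their local minimizers. To bound it from below, it is convenient to allow weighted angle sets.

*Lemma 5:* Fix $M$, $L$, $d$ and $\hat\Theta$. Let $\mu$ be a nonzero finite positive measure on the circle, and let $\lambda\ge0$. Then $H=\int P^2d\mu+\lambda e_{\rm cc}$ is a uniform limit of objectives $F$ of instances.

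*Proof:* Choose sets $\Theta_\nu\supseteq\hat\Theta$ of $\nu$ distinct points whose uniform distributions converge weakly to $\mu/|\mu|$, where $|\mu|$ is the total mass. Form $\Theta$ by adding one more point, and let $p$ be the indicator of that point. Then $\|\Pi P\|^2=\sum_{\Theta_\nu}P^2$.

Set $w_{\rm b}^2=|\mu|/\nu$, $w_{\rm ac}^2=1/\nu$ and $w_{\rm cc}^2=\lambda+1/\nu$. The degree and coefficients of $P^2$ are bounded independently of $\mathbf X$, so $F\to H$ uniformly. ∎

### A. Optimality of the constant 3/2

In the first construction, the best signal steers every row to one target. A small amount of power sent to a second target blocks this move through the cross-correlation penalty.

*Theorem 2:* For every fixed $L\ge2$,

$$\liminf_{M\to\infty}M\rho^*(M,L,2,L-1)\ge\frac32\Big(1-\frac1L\Big).$$

Theorem 1 bounds $M\rho^*(M,L,2,L-1)$ by $3/2+260/L$. The two bounds meet as $L\to\infty$, so $3/2$ cannot be lowered in (2), whatever constants replace $148$ and $56$.

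*Proof:* All $o(1)$ terms refer to $M\to\infty$ with $L$ fixed, and are uniform in $\mathbf X$. For $-M/2<k\le M/2$, put $t_k=2\pi k/M$ and $E_k=P(t_k)/(LM^2)$. Parseval's identity gives $\sum_kE_k=1$. Take $\hat\Theta=\{t_0,t_1\}$ and

$$\delta=M^{-1/2},\quad J=\lfloor M^{3/4}\rfloor,\quad A=M^{7/8},\quad I=\{k:|k|\le J\}\setminus\{0,1\}.$$

The function

$$H=\frac1{L^2M^2}\int_{|\omega|\ge\delta}P^2+(L-1)E_1^2+A\sum_{k\in I}E_k^2+\frac{A\,e_{\rm cc}}{L^2M^4}\tag{15}$$

has the form required by Lemma 5.

Since $d=L-1$, the sum $e_{\rm cc}$ contains every cross-correlation coefficient of the sequences $(c_n(t_0))_n$ and $(c_n(t_1))_n$. These are the coefficients of a product of two Laurent polynomials, so they cannot all vanish unless one sequence is zero. Compactness, homogeneity and the Cauchy–Schwarz inequality give a constant $\eta_L>0$, depending only on $L$, with

$$\eta_LE_0E_1\le\frac{e_{\rm cc}}{L^2M^4}\le2LE_0E_1.\tag{16}$$

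*Step 1: the range of $H$.* The $k$-th Fourier coefficient of $P$ has modulus at most $L(M-|k|)$. By (4) and (16),

$$H_{\max}\le\sigma+L+(2L+1)A=(2/3+o(1))M.\tag{17}$$

At the all-ones signal, only the first term of (15) is nonzero. Hence

$$0\le H_{\min}\le M^{-2}\int_{|\omega|\ge\delta}\Phi^2=O(M^{-2}\delta^{-3})=o(1).\tag{18}$$

*Step 2: a lower bound.* Put $T=\sum_{|k|\le J}E_k$. Split the interpolation formula

$$c_n(\omega)=\frac1M\sum_kc_n(t_k)D(\omega-t_k)$$

into the part $a_n$ with $|k|\le J$ and the remainder $b_n$. Orthogonality gives $\sum_n\int|a_n|^2=LMT$.

If $|\omega|<\delta$ and $|k|>J$, the circular distance from $\omega$ to $t_k$ is at least $\pi|k|/M$. For such $\omega$, the Cauchy–Schwarz inequality gives

$$|b_n(\omega)|^2\le\sum_{|k|>J}\Phi(\omega-t_k)\le2M^2/J .$$

Since $\delta M/J\to0$, the triangle inequality yields $\int_{|\omega|<\delta}P\le LM(T+o(1))$. As $\int P=LM$, another application of the Cauchy–Schwarz inequality shows that the first term of (15) is at least $(1-T)^2-o(1)$.

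Let $U$ be the compact set of signals with $E_1\ge1/(2L)$. At a point of $U$ with $H\le1$, we have $\sum_{k\in I}E_k\le\sqrt{2J/A}=o(1)$. By (16), also $E_0\le2L/(\eta_LA)=o(1)$. Thus $T=E_1+o(1)$ and $H\ge(1-E_1)^2+(L-1)E_1^2-o(1)$. Completing the square, we find that throughout $U$,

$$H\ge\min\Big\{1,\ 1-\frac1L+L\Big(E_1-\frac1L\Big)^2-o(1)\Big\}.\tag{19}$$

*Step 3: a signal attaining this bound.* Steer the first row to $t_1$. Let every other row be the Chu sequence [10] $z_m=e^{j\pi m(m+M)/M}$, whose standard properties we recall.

It has period $M$, and $z_m^*z_{m+k}=z_ke^{2\pi jmk/M}$. Its periodic sidelobes therefore vanish, so $|c_{\mathbf z}(t_k)|^2=M$ for all $k$. Its aperiodic sidelobe at delay $k$ is a geometric sum of modulus at most $\min\{k',M/(2k')\}$, where $k'=\min\{k,M-k\}$. Hence $\int|c_{\mathbf z}|^4=M^2+O(M^{3/2})$.

For this signal, $E_k=(L-1)/(LM)$ for $k\ne1$, and $E_1=1/L+(L-1)/(LM)$. So it lies in $U$. Moreover, $P=\Phi_{t_1}+(L-1)|c_{\mathbf z}|^2$, and $\int_{|\omega|\ge\delta}\Phi_{t_1}^2=o(M^2)$ as in (18).

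The first term of (15) is thus at most $(1-1/L)^2+o(1)$. The second is $(L-1)/L^2+o(1)$, the third is at most $2AJ/M^2$, and the fourth is at most $2LA/M$. Together with (19), this gives

$$\min_UH=1-1/L+o(1).$$

*Step 4: the local minimum.* By Lemma 5, choose an instance with $|F-H|\le1/M$ everywhere. Where $E_1=1/(2L)$, (19) gives $F\ge1-3/(4L)-o(1)$. For large $M$, a minimizer of $F$ over $U$ therefore has $E_1>1/(2L)$. It is an unconstrained local minimizer of $F$, with value $1-1/L+o(1)$. The theorem follows from (17) and (18). ∎

### B. Long signals

Theorem 2 concerns arrays that are large compared with $L$. The order $1/M$ also persists for arbitrarily long signals.

*Theorem 3:* If $3$ divides $M$ and $L\ge\max\{2,M/3\}$, then $\rho^*(M,L,K,d)\ge1/(120M)$ for all $K\ge1$ and $1\le d<L$.

*Proof:* Put $N=M/3$, and divide $\mathbf X$ into the $LN$ triples $\mathbf b_{nm}=(x_{nm},x_{n,m+N},x_{n,m+2N})$, where $0\le m<N$. For a triple $\mathbf b$, let $y_\tau(\mathbf b)=|b_0+b_1e^{j\tau}+b_2e^{2j\tau}|^2$, and let $Y_\tau$ be its average over all the triples.

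Let $\mu_\tau$ be the uniform probability measure on the $N$ solutions of $N\omega\equiv\tau\pmod{2\pi}$. Parseval's identity gives $\int P\,d\mu_\tau=LNY_\tau$. With $A=(\sqrt3+1)/(\sqrt3-1)^2$, we therefore have

$$H:=\frac1{(LN)^2}\int P^2\,d(A\mu_0+\mu_{\pi/3})\ \ge\ AY_0^2+Y_{\pi/3}^2.\tag{20}$$

Equality holds if $\mathbf b_{nm}=e^{2\pi jnm/L}\mathbf b$ for a fixed triple $\mathbf b$. Indeed, since $L\ge N$, we then have $P(\omega)=LNy_{N\omega}(\mathbf b)$.

Modulo a common phase, use the local coordinates $\mathbf b=(e^{ju},e^{jv},e^{-ju})$. Then

$$y_\tau=1+4\cos^2(u-\tau)+4\cos(u-\tau)\cos v .$$

At the triple $\hat{\mathbf b}$ with $(u,v)=(5\pi/6,0)$, we have $y_0=(\sqrt3-1)^2$ and $y_{\pi/3}=1$. The function $g=(\sqrt3+1)y_0+y_{\pi/3}$ has zero gradient there, and its Hessian is $\mathrm{diag}(10-2\sqrt3,\,6+2\sqrt3)$. So $\hat{\mathbf b}$ is the unique minimizer of $g$ on a small closed disc $\mathcal B$ centered at $\hat{\mathbf b}$.

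By (20) and convexity of the square,

$$H\ge2\sqrt3-1+\frac2{LN}\sum_{n,m}\big(g(\mathbf b_{nm})-g(\hat{\mathbf b})\big).$$

Let $U$ be the compact set of signals all of whose triples lie in $\mathcal B$, each modulo its common phase. Then $\min_UH=2\sqrt3-1$, and $H$ is strictly larger on the boundary of $U$. Every objective $F$ sufficiently close to $H$ thus has a local minimum with value close to $2\sqrt3-1$.

The triple $(u,v)=(-2\pi/3,0)$ gives $H_{\min}\le1$. Since $P\ge0$ and $Y_\tau\le9$, we have $\int P^2d\mu_\tau\le N(9LN)^2$, so $H_{\max}\le27(A+1)M<165M$. Lemma 5 now yields

$$\rho^*\ge\frac{2\sqrt3-2}{165M}>\frac1{120M}.\qquad∎$$

## IV. NUMERICAL RESULTS

Table I evaluates (2), rounded upward, at three problem sizes simulated in [3]. The entries hold for every local minimum and involve no simulation.

TABLE I
GUARANTEED APPROXIMATION RATIO FOR $K=2$

| $(M,L)$ | $(8,128)$ | $(16,128)$ | $(16,256)$ |
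|---|---|---|---|
| Bound (2) | 0.45 | 0.23 | 0.16 |

For the short signals in [3], with $M=8$ and $L\le32$, the right side of (2) exceeds one and gives no information. For the setting $L=256$, $d=39$ of [7], Corollary 1 gives $\rho<0.01$.

## V. CONCLUDING REMARKS

For $K\le L$, every local minimum of the complete design objective (6) is an $O(1/M)$-approximation. Over the instances considered here, both this order and the leading constant $3/2$ are optimal. The lower bounds use specially chosen angle sets and weights, so a particular design may behave better. We have not determined the best constants in the $1/(LM)$ term, or whether its dependence on $K$ is necessary.
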